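# Minimax Posterior Contraction for the Covariance of Noisy Functional Data under Inverse Wishart Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suarez and Ghosal (2017) proved that their inverse Wishart posterior for functional principal components contracts at the rate $n^{-1/2}\log n$ when the covariance has a known finite-dimensional representation and the mean and error variance are known. We remove these restrictions for the full-rank version of their model, with a flat prior on the mean. The data are $n$ curves with bounded fourth moments and an $\alpha$-Hölder covariance function of any rank, observed with Gaussian errors at $T$ common points. For equispaced points, a suitable basis and $\alpha\ge1/2$, the posterior attains the minimax $L_2$ rate $n^{-1/2}+T^{-\alpha}$, provided that the Wishart parameters are calibrated and the number of basis functions is kept of order $\min(n,T)$. If small models are also allowed, the worst-case rate acquires the term $(nT)^{-\alpha/(2\alpha+2)}$, up to a logarithmic factor. For Gaussian curves on sufficiently dense grids, under slightly stronger conditions on the prior, we prove a Bernstein–von Mises theorem for the whole covariance function.

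**Keywords:** principal components, covariance estimation, functional data, posterior contraction, Bernstein–von Mises theorem.

## 1 Introduction

The principal components of a random curve are the eigenfunctions of its covariance function. Inference on them therefore depends on how well this function can be learned, usually from noisy values of $n$ curves on a common grid of $T$ points.

The frequentist theory for this design is well developed. Cai and Yuan (2011) found the rate $n^{-1/2}+T^{-\alpha}$ for a mean function of smoothness $\alpha$. Belhakem et al. (2025) and Bourarach et al. (2026) showed that the same rate is minimax for eigenfunctions. Berger and Holzmann (2024) obtained optimal supremum norm rates and a central limit theorem for the covariance function.

Bayesian theory is less complete. Suarez and Ghosal (2017) expand the curves in a random number of basis functions and give the covariance of the coefficients an inverse Wishart prior. Their Theorem 1 yields the rate $n^{-1/2}\log n$ in one fixed, correctly specified model with known mean and error variance. In growing dimension, inverse Wishart posteriors have been studied for vectors observed without error, where the prior is conjugate; see Gao and Zhou (2016), Silin (2017) and Lee and Lee (2018). Sarkar et al. (2023) prove a Bernstein–von Mises theorem for a whole $p\times p$ covariance matrix under more general priors, when $p^5=o(n)$ and the eigenvalues are bounded away from zero and infinity. Results for factor models (Pati et al., 2014; Ohn et al., 2024) allow errors, but concern sparse loadings and different priors. For functional data the eigenvalues tend to zero, and the errors destroy conjugacy. We know of no earlier minimax posterior rate or Bernstein–von Mises theorem for a covariance function of infinite rank in this setting.

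In this paper we obtain both, for a prior under which the dimension, the mean and the error variance are all unknown. With calibrated hyperparameters and $\alpha\ge1/2$, the rate is exactly minimax for every relation between $n$ and $T$. This uses a lower bound on the number of basis functions, and we show that the same prior without the bound is suboptimal on grids of intermediate density. For $\alpha\ge1$ and very dense grids, a Poisson prior on the dimension, truncated at order $\sqrt n$, gives the rate $n^{-1/2}$ even with suitable fixed scale matrices.

Our main tool is integration by parts under the nonconjugate posterior, which bounds the Frobenius loss without passing through the Hellinger distance. The device is related to the Wishart identity of Haff (1979) and to Woodroofe's (1989) use of Stein's identity for posteriors. Arbel et al. (2013) and Hoffmann et al. (2015) showed, in other models, that random truncation can be suboptimal for a loss not matched to the likelihood. Our lower bound borrows the change of measure idea of the latter paper.

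Section 2 fixes notation and the class of true distributions. Section 3 gives the model and the conditions on the basis and the hyperparameters. Section 4 states the results, which are proved in Section 4.1. Section 5 discusses their limits.

## 2 Background

Let $X$ be a measurable process on $[0,1]$ with mean $\mu_0$ and continuous covariance function $\kappa_0=\sum_j\lambda_j\phi_j\otimes\phi_j$, where $\lambda_1\ge\lambda_2\ge\cdots$ and the $\phi_j$ are orthonormal. We identify a kernel with its integral operator, so that its $L_2$ norm $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A bound in this norm carries over to the principal components. For any covariance function $\kappa$, if $\lambda_j$ is simple and lies at distance $g_j>0$ from the other eigenvalues, then
$$
|\lambda_j(\kappa)-\lambda_j|\le\|\kappa-\kappa_0\|_2,\qquad \min_\pm\|\phi_j(\kappa)\pm\phi_j\|_2\le 2\sqrt2\,\|\kappa-\kappa_0\|_2/g_j; \tag{1}
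$$
see Bosq (2000, Lemmas 4.2 and 4.3).

Let $X_1,\dots,X_n$ be independent copies of $X$. We observe
$$
Y_i=(X_i(t_1),\dots,X_i(t_T))'+\varepsilon_i,\qquad \varepsilon_i\overset{iid}\sim N_T(0,\sigma_0^2I),
$$
with errors independent of the curves. Let $C^\alpha$ be the Hölder space, where $C^1$ means Lipschitz. The class $\mathcal P(\alpha,R)$ consists of the distributions for which
$$
\sup_s\|\kappa_0(s,\cdot)\|_{C^\alpha}\le R,\qquad \sup_t\mathrm E\{X(t)-\mu_0(t)\}^4\le R,\qquad R^{-1}\le\sigma_0^2\le R .
$$
The first two conditions are essentially those of Bourarach et al. (2026). The mean and the rank are unrestricted, and $X$ need not be Gaussian. Limits are taken as $n\to\infty$ with $T=T_n$.

For symmetric $K\times K$ matrices, $\langle M_1,M_2\rangle=\operatorname{tr}(M_1M_2)$, $\|\cdot\|_F$ is the corresponding norm, and $\|\cdot\|$ is the operator norm. We also use the norm
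$$
v(M)=\{(\operatorname{tr}M)^2+\|M\|_F^2\}^{1/2}\le\sqrt{K+1}\,\|M\|_F ,
$$
and define $v$ in the same way for trace class operators.

## 3 Model and Prior Specification

### 3.1 Model and Priors

Let $h_1,h_2,\dots$ be bounded functions that are linearly independent in $L_2$. Let $V_K$ be the span of the first $K$, $\boldsymbol h_K=(h_1,\dots,h_K)'$, and $H_K$ the $T\times K$ matrix of their values on the grid. The working model is
$$
\begin{gathered}
Y_i\overset{ind}\sim N_T(\mu+H_K\beta_i,\sigma^2I),\qquad \beta_i\overset{iid}\sim N_K(0,\Sigma),\qquad \Sigma^{-1}\mid K\sim\text{Wishart}(\nu_K,L_K^{-1}),\\
\sigma^2\sim\text{inv-Gamma}(a_0,b_0),\qquad K\sim\pi\text{ on }\{\underline K,\dots,\bar K\},
\end{gathered} \tag{2}
$$
with fixed $a_0,b_0>0$ and a flat prior on $\mu\in\mathbb R^T$. The covariance function is $\kappa(s,t)=\boldsymbol h_K(s)'\Sigma\boldsymbol h_K(t)$. This is the full-rank model (9) of Suarez and Ghosal (2017), together with the extra mean vector suggested in their Section 7. The flat prior on that vector absorbs the mean of the $\beta_i$.

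### 3.2 Choice of Basis

Write $\|f\|_T^2=T^{-1}\sum_jf(t_j)^2$. Throughout, $B\ge1$ is a fixed constant.

**(A1)** $\big|\|f\|_2^2-\|f\|_T^2\big|\le\omega_n\|f\|_T^2$ for all $f\in V_{\bar K}$, where $\omega_n\le1/2$.

**(A2)** For each $K\le\bar K$ there is a linear map $\mathcal A_K:C[0,1]\to V_K$ with $\|\mathcal A_Kf\|_\infty\le B\|f\|_\infty$ and $\|f-\mathcal A_Kf\|_\infty\le BK^{-\alpha}\|f\|_{C^\alpha}$.

On the grid $t_j=(j-1/2)/T$, the left side of (A1) is at most the total variation of $f^2$ divided by $T$. This gives two examples.

- Take piecewise polynomials of degree below $d_0$ on dyadic partitions, ordered by level and starting with $h_1\equiv1$. Scaling gives $\omega_n=O(\bar K/T)$ when this ratio is small. Piecewise interpolation gives (A2) for all $\alpha\le d_0$.
- Take Legendre polynomials. The inequality $\|f'\|_2\lesssim\bar K^2\|f\|_2$ gives $\omega_n=O(\bar K^2/T)$ when this ratio is small. By Jackson's theorem, de la Vallée Poussin means give (A2) for every $\alpha$.

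Under (A1) we may orthonormalize the basis for $\|\cdot\|_T$. This preserves the spaces $V_K$ and the inverse Wishart family, and we specify $L_K$ in these coordinates. Then $Q_K=H_K/\sqrt T$ has orthonormal columns. Put $P_K=Q_KQ_K'$, $N=n-1$, $\delta=\sigma^2/T$, $\delta_0=\sigma_0^2/T$, and
$$
S=\frac1{NT}\sum_{i=1}^n(Y_i-\bar Y)(Y_i-\bar Y)',\qquad S_K=Q_K'SQ_K,\qquad \hat\delta_K=\frac{\operatorname{tr}\{(I-P_K)S\}}{T-K}.
$$
Integrating out $\mu$ and the $\beta_i$ leaves the likelihood of $N$ orthonormal contrasts of the $Y_i/\sqrt T$. In the working model these are independent $N_T(0,\Psi)$, where $\Psi=Q_K\Sigma Q_K'+\delta I$. With $W=\Sigma+\delta I$, the likelihood is proportional to
$$
(\det W)^{-N/2}e^{-N\operatorname{tr}(W^{-1}S_K)/2}\;\delta^{-N(T-K)/2}e^{-N(T-K)\hat\delta_K/(2\delta)}. \tag{3}
$$

### 3.3 Choice of Hyperparameters

Let $\ell_K^-$ and $\ell_K^+$ be the smallest and largest eigenvalues of $L_K$. The scale matrix enters our bounds through
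$$
\eta_K=\frac{\ell_K^+}{n}+\frac{K^2}{nT^2\ell_K^-}+\Big(\frac{\ell_K^+}{nT^2}\Big)^{1/3},\qquad \tau_n=\max_{\underline K\le K\le\bar K}\sqrt{nK}\,\eta_K. \tag{4}
$$

**(A3)** $\bar K\le\min(n,T)/16$. For $\underline K\le K\le\bar K$, we have $\pi(K)\ge e^{-BK^2}$ and $K\le\nu_K\le\min(2K,K+B\sqrt n)$.

**(A4)** $\tau_n\le B$.

Any truncation of a fixed Poisson distribution satisfies the condition on $\pi$ for some $B$. Applying $x+y\ge x^{1/4}y^{3/4}$ to the last two terms of $\eta_K$ gives
$$
T\eta_K\ge\sqrt{K/n},\qquad\text{and hence}\qquad \bar K/T\le\tau_n. \tag{5}
$$
The *calibrated scale*
$$
L_K=K^{3/2}T^{-1}n^{-1/2}I \tag{6}
$$
attains these bounds within a factor of 3 when $\bar K\le n$. For this scale, (A3) therefore implies (A4).

## 4 Asymptotic Results

We write $\mathrm E_0$ for expectation under the true distribution and $\mathrm E[\,\cdot\mid Y]$ for posterior expectation. Define
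$$
r_{n,k}=k^{-\alpha}+\min(1,T\eta_k)\sqrt{\frac{k\log(nT)}T},\qquad r_n=\min\Big\{\underline K^{-\alpha},\min_{\underline K\le k\le\bar K}r_{n,k}\Big\},\qquad \epsilon_n=n^{-1/2}+r_n .
$$
The following is our main result.

**Theorem 1.** *Let $\alpha>0$ and assume (A1)–(A4). Then $\mathrm E[\|\kappa-\kappa_0\|_2^2\mid Y]=O_P(\epsilon_n^2)$ uniformly over $\mathcal P(\alpha,R)$. In particular, for every $M_n\to\infty$,*
$$
\sup_{\mathcal P(\alpha,R)}\mathrm E_0\,\Pi\big(\|\kappa-\kappa_0\|_2\ge M_n\epsilon_n\mid Y\big)\to0 .
$$

The posterior mean has the same rate by Jensen's inequality. By (1), so does every principal component whose eigenvalue gap is bounded below.

**Corollary 1.** *Assume (A1)–(A3). The conclusions of Theorem 1 hold with the following rates.*

*(a) If $\alpha\ge1/2$, $L_K$ is given by (6), and $\underline K\asymp\bar K\asymp\min(n,T)$, the rate is*
$$
n^{-1/2}+T^{-\alpha}.
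$$

*(b) If $\alpha\ge1/2$, $L_K$ is given by (6), $\underline K=1$ and $\bar K\asymp\min(n,T)$, the rate is*
$$
n^{-1/2}+T^{-\alpha}+\{\log(nT)/(nT)\}^{\alpha/(2\alpha+2)}.
$$

*(c) If $\alpha\ge1$, $B^{-1}K^{-2}I\preceq L_K\preceq BI$, $\underline K=1$, $\bar K\asymp\sqrt n$ and $T\ge n^{1+1/(2\alpha)}\log n$, the rate is $n^{-1/2}$.*

These hyperparameters do not depend on $\alpha$. On the equispaced grid, parts (a) and (b) apply to piecewise polynomials for all $\alpha\in[1/2,d_0]$. Part (c) admits the Legendre basis, the Poisson prior and the choice $\nu_K=2K$ used by Suarez and Ghosal.

The next theorem shows that (a) is optimal and that the third term in (b) is really present. Its first part is a standard bound, included for completeness.

**Theorem 2.** *Let $\alpha>0$ and let $R$ be large enough. There is $c>0$ such that the following hold.*

*(i) For any grid and any data-dependent distribution $\Pi(\cdot\mid Y)$,*
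$$
\liminf_n\sup_{\mathcal P(\alpha,R)}\mathrm E_0\Pi\big(\|\kappa-\kappa_0\|_2\ge c(n^{-1/2}+T^{-\alpha})\mid Y\big)>0 .
$$

*(ii) Under (A1), (A3) and (6), with $\underline K=1$ and $h_1\equiv1$, the posterior of model (2) satisfies*
$$
\liminf_n\sup_{\mathcal P(\alpha,R)}\mathrm E_0\Pi\big(\|\kappa-\kappa_0\|_2\ge c(nT)^{-\alpha/(2\alpha+2)}\mid Y\big)\ge1/2 .
$$

The prior in Corollary 1(b) is thus not minimax when $n^{1/(2\alpha+1)}\ll T\ll n^{1/\alpha}$. It is minimax when $T\gtrsim n^{1/\alpha}\log n$ or $T\lesssim(n/\log n)^{1/(2\alpha+1)}$.

We can also identify the shape of the posterior. Let $\hat\kappa$ be the sample covariance function of the unobserved curves $X_1,\dots,X_n$, and let
$$
\mathbb G=\sum_{i,j}\sqrt{\lambda_i\lambda_j/2}\,(Z_{ij}+Z_{ji})\,\phi_i\otimes\phi_j,\qquad Z_{ij}\overset{iid}\sim N(0,1).
$$

**Theorem 3.** *Assume (A1)–(A4). Fix a distribution in $\mathcal P(\alpha,R)$ with $X$ Gaussian and $\kappa_0\neq0$. Suppose that*
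$$
\omega_n\to0,\quad\tau_n\to0,\quad\bar K=o(n),\quad\max_K(\nu_K-K)=o(\sqrt n),\quad r_n=o(n^{-1/2}).
$$
*Then the posterior law of $\sqrt n(\kappa-\hat\kappa)$ converges in probability to the law of $\mathbb G$, in the Wasserstein distance of order 2 on $L_2([0,1]^2)$. For $0<u<1$, the $L_2$ ball around the posterior mean with posterior probability $u$ has frequentist coverage tending to $u$.*

For example, take piecewise polynomials on the equispaced grid, the scale (6), $\nu_K=K+1$ and $\bar K\asymp\min(n,T)/\log n$, and let $1/2<\alpha\le d_0$. The conditions hold if $\underline K\asymp\bar K$ and $T\gg n^{1/(2\alpha)}\log n$. They also hold if $\underline K=1$ and $T\gg n^{1/\alpha}\log n$.

Theorems 1 and 3 rest on an inequality for a single model that is valid for every data set. Let $\mathrm E_*$ denote posterior expectation given $K$ and $\delta$, and drop the subscript $K$ from $\nu$, $L$ and $\ell^\pm$.

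**Proposition 1.** *Let $N\ge6$, $\nu>K-1$ and $L\succ0$. Let $\Sigma_*\succeq\eta I$ with $\eta>0$, where both may depend on the data. Put*
$$
\rho=\nu-K-1,\qquad c_*=2\sqrt{\ell^+}+\frac{(\nu+K+1)\delta}{\sqrt{\ell^-}},\qquad v_*=v(\Sigma_*+\delta I),\qquad q=1-\frac{K+3+c_*^2/\eta}N,
$$
$$
\gamma_1=N\|S_K-\delta I-\Sigma_*\|_F+\|L\|_F+2\nu\delta\sqrt K+(|\rho|+2\sqrt{K+1})v_*,\qquad\gamma_2^2=v_*^2+\delta^2\operatorname{tr}(L)/\eta .
$$
*If $q>0$, then*
$$
\big(\mathrm E_*\|\Sigma-\Sigma_*\|_F^2\big)^{1/2}\le\frac{\gamma_1}{qN}+\frac{\gamma_2}{\sqrt{qN}} .
$$

In the setting of Theorem 1 of Suarez and Ghosal (2017), a fixed linear change of coordinates gives the likelihood (3), with $N=n$ and an uncentered $S$. Taking $\Sigma_*$ to be the true nonsingular matrix $\Sigma_0$ yields their first assertion without the factor $\log n$. The second follows because inversion is Lipschitz near $\Sigma_0$.

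Nonsingularity matters there, and this explains the cube root in (4). Let $K=1$ and $\Sigma_0=0$, with $L$, $\nu$ and $\delta=\delta_0$ fixed. Twice the derivative of the log posterior density is
$$
N(S_1-\delta-\Sigma)/W^2-(\nu+2)/\Sigma+L/\Sigma^2 .
$$
For small $c$ this is positive on $(0,cn^{-1/3})$ with probability tending to one. So the posterior cannot contract faster than $n^{-1/3}$.

### 4.1 Proofs

Constants $c,C>0$ depend only on $\alpha,R,B,a_0,b_0$. We let the truth be an arbitrary sequence in $\mathcal P(\alpha,R)$, which makes the $O_P$ statements uniform. Since $S$ and $\hat\kappa$ do not depend on $\mu_0$, we take $\mu_0=0$. Posterior expectations integrate over the parameters only, with the unobserved curves held fixed.

**Lemma 1** (Integration by parts). *Let $N\ge6$, $\nu>K-1$, $G=\delta\Sigma^{-1}$ and*
$$
\mathcal R=L-\rho\Sigma-2\nu\delta I+\{GL+LG-(\nu+K+1)\delta G\}+GLG .
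$$
*If $\Phi(\Sigma)$ is a smooth symmetric matrix function with bounded derivative $d\Phi$, then*
$$
\mathrm E_*\langle N(S_K-W)+\mathcal R,\Phi\rangle=-2\,\mathrm E_*\operatorname{Tr}\big(M\mapsto W\,d\Phi[M]\,W\big), \tag{7}
$$
*where $\operatorname{Tr}$ is the trace of a linear map on the symmetric matrices.*

*Proof.* By (3), the posterior density $p$ of $\Sigma$ satisfies
$$
2\nabla\log p=NW^{-1}(S_K-W)W^{-1}-(\nu+K+1)\Sigma^{-1}+\Sigma^{-1}L\Sigma^{-1}.
$$
The map $M\mapsto MU+U'M$ has trace $(K+1)\operatorname{tr}U$. Hence
$$
\operatorname{div}(W\Phi W)=(K+1)\langle W,\Phi\rangle+\operatorname{Tr}(M\mapsto W\,d\Phi[M]\,W).
$$
Since $W\Sigma^{-1}=I+G$ and $W\Sigma^{-1}W=\Sigma+2\delta I+\delta G$, identity (7) is the statement that $\int\operatorname{div}(p\,W\Phi W)=0$.

The factor $e^{-\operatorname{tr}(L\Sigma^{-1})/2}$ makes the field $p\,W\Phi W$ continuously differentiable when it is extended by zero outside the positive definite cone. It therefore suffices that the field and its divergence be integrable. We have $\det W\ge\det\Sigma$, and $e^{-\operatorname{tr}(L\Sigma^{-1})/4}$ absorbs any power of $\|\Sigma^{-1}\|$. So both are bounded by a multiple of $(1+\|\Sigma\|)^3$ times the inverse Wishart density with $N+\nu$ degrees of freedom and scale $L/2$. That density has third moments because $N+\nu-K+1>6$. □

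*Proof of Proposition 1.* Take $\Phi=D:=\Sigma_*-\Sigma$, and let $d^2=\mathrm E_*\|D\|_F^2$. The map $M\mapsto WMW$ has trace $v(W)^2/2$. The right side of (7) is thus
$$
\mathrm E_*v(W)^2\le(v_*+\sqrt{K+1}\,d)^2 .
$$

Put $y^2=\operatorname{tr}(GLG\Sigma_*)\ge\eta\|GL^{1/2}\|_F^2$. By the Cauchy–Schwarz inequality, for every symmetric $M$,
$$
|\langle GL+LG-(\nu+K+1)\delta G,M\rangle|\le c_*\eta^{-1/2}y\|M\|_F. \tag{8}
$$
Because $G\Sigma=\delta I$,
$$
\langle GLG,D\rangle=y^2-\delta\operatorname{tr}(GL)\ge y^2-\delta\{\operatorname{tr}(L)/\eta\}^{1/2}y .
$$
Together, the terms of $\langle\mathcal R,D\rangle$ that contain $G$ are at least $y^2/2-\{c_*^2\|D\|_F^2+\delta^2\operatorname{tr}L\}/\eta$.

The other terms of $N(S_K-W)+\mathcal R$ add up to
$$
(N+\rho)D+\{N(S_K-\delta I-\Sigma_*)+L-\rho\Sigma_*-2\nu\delta I\}.
$$
Using $\rho>-2$ and $\|\Sigma_*\|_F\le v_*$, we obtain
$$
qNd^2+\tfrac12\mathrm E_*y^2\le\gamma_1d+\gamma_2^2. \tag{9}
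$$
Solving for $d$ proves the proposition. □

We next collect some facts about the data. Let $S^X$ be the matrix $S$ computed without the errors, let $S_K^X=Q_K'S^XQ_K$, and let $\Gamma_0=\mathrm E_0S^X=(\kappa_0(t_j,t_l)/T)_{j,l}$. For a symmetric $T\times T$ matrix $M$, put
$$
[M]_K=P_KMP_K+\frac{\operatorname{tr}\{(I-P_K)M\}}{T-K}(I-P_K).
$$
This is the Frobenius projection onto a linear space $\mathcal L_K$. These spaces increase with $K$ and contain $I$. Define
$$
s=\operatorname{tr}S,\qquad e=\|[S-S^X-\delta_0I]_{\bar K}\|_F,\qquad\Delta_K=\|S^X-P_KS^XP_K\|_F .
$$
The sequence $\Delta_K$ is nonincreasing. For $K\le\bar K$,
$$
\|S_K-S_K^X-\delta_0I\|_F\le e,\qquad\sqrt{T-K}\,|\hat\delta_K-\delta_0|\le\Delta_K+e. \tag{10}
$$
Finally, let $\mathcal JM$ be the kernel $\boldsymbol h_{\bar K}(\cdot)'Q_{\bar K}'MQ_{\bar K}\boldsymbol h_{\bar K}(\cdot)$. Then $\kappa=\mathcal J(Q_K\Sigma Q_K')$, and (A1) gives $\|\mathcal JM\|_2\le(1+\omega_n)\|M\|_F$.

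**Lemma 2.** *Assume (A1)–(A3), and let $k\le\bar K$ be nonrandom.*

*(i) Both $s$ and $\operatorname{tr}S^X$ are $O_P(1)$. Also $\|S^X-\Gamma_0\|_F=O_P(n^{-1/2})$ and $e^2=O_P\{\bar K/(nT)\}$.*

*(ii) $\|\mathcal J\Gamma_0-\kappa_0\|_2\le C\bar K^{-\alpha}$ and $\Delta_k=O_P(k^{-\alpha}+n^{-1/2})$.*

*(iii) $T(\hat\delta_k-\delta_0)$ is the sum of a nonnegative $O_P(k^{-\alpha})$ term and an $O_P\{(nT)^{-1/2}\}$ term.*

*(iv) If $X$ is Gaussian and $k^{-\alpha}=o(n^{-1/2})$, then $\Delta_k$ and $\|\mathcal JS^X-\hat\kappa\|_2$ are $o_P(n^{-1/2})$, and $\operatorname{tr}\mathcal JS^X-\operatorname{tr}\hat\kappa=o_P(1)$.*

*Proof.* Let $\hat C$ be the sample cross-covariance of $n$ copies of a pair $(U,V)$ of Hilbert space valued variables. It is a U-statistic of order two, so
$$
\mathrm E_0\|\hat C-\mathrm E_0\hat C\|_{\rm HS}^2\le Cn^{-1}(\mathrm E_0\|U\|^4\,\mathrm E_0\|V\|^4)^{1/2}. \tag{11}
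$$
We have $\mathrm E_0\|X\|_T^4\le R$ and $\mathrm E_0\|P_{\bar K}\varepsilon_1/\sqrt T\|^4\le3(\bar K\delta_0)^2$. Moreover, for every $k$, the variable $\operatorname{tr}\{(I-P_k)(S-S^X-\delta_0I)\}$ has mean zero and variance at most
$$
(4\delta_0\operatorname{tr}\Gamma_0+2T\delta_0^2)/N\le C/(nT). \tag{12}
$$
Together with $\mathrm E_0s=\operatorname{tr}\Gamma_0+\sigma_0^2$, these facts give (i).

By (A2), the kernel $\kappa_k=(\mathcal A_k\otimes\mathcal A_k)\kappa_0\in V_k\otimes V_k$ satisfies $\|\kappa_k-\kappa_0\|_\infty\le Ck^{-\alpha}$. Its grid matrix $(\kappa_k(t_j,t_l)/T)$ is unchanged by $M\mapsto P_kMP_k$, and $\mathcal J$ maps it to $\kappa_k$. Hence $\|\Gamma_0-P_k\Gamma_0P_k\|_F\le Ck^{-\alpha}$, and (ii) follows.

The coefficients of $\mathcal A_kf$ are integrals of $f$ against finite signed measures. So $\mathcal A_kX$ is defined in mean square, and
$$
\mathrm E_0\{X(t)-\mathcal A_kX(t)\}^2=\{(\mathrm{id}-\mathcal A_k)\otimes(\mathrm{id}-\mathcal A_k)\kappa_0\}(t,t)\le Ck^{-\alpha}. \tag{13}
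$$
Therefore $\operatorname{tr}\{(I-P_k)\Gamma_0\}\le\mathrm E_0\|X-\mathcal A_kX\|_T^2\le Ck^{-\alpha}$. With (12), this gives (iii).

For (iv), let $\tilde X$ be the least squares fit in $V_{\bar K}$ to the grid values of $X$. Then $\mathcal JS^X$ is the sample covariance of the $\tilde X_i$. By (A1),
$$
\|\tilde X-\mathcal A_{\bar K}X\|_2^2\le\tfrac32\|X-\mathcal A_{\bar K}X\|_T^2,
$$
so (13) gives $\mathrm E_0\|\tilde X-X\|_2^2\to0$. Each of $S^X-P_kS^XP_k$ and $\mathcal JS^X-\hat\kappa$ is now a sum of two sample cross-covariances. In each of these, one variable has vanishing second moment and, being Gaussian, vanishing fourth moment. By (11) the two differences are within $o_P(n^{-1/2})$ of their expectations, which are $O(k^{-\alpha})$. The statement on traces follows from $\mathrm E_0\|\tilde X-X\|_2^2\to0$. □

The next lemma removes the conditioning on the error variance.

**Lemma 3.** *Under (A1)–(A4) there is $\Lambda=O_P(1)$ such that, simultaneously for $\underline K\le K\le\bar K$, we have $\mathrm E[\sigma^8\mid K,Y]\le\Lambda$ and*
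$$
\mathrm E[K(\delta-\delta_0)^2\mid K,Y]^{1/2}\le C(\Delta_K+e)+\Lambda\tau_nn^{-1/2},
$$
$$
\mathrm E[\|\Sigma-S_K^X\|_F^2\mid K,Y]^{1/2}\le C(\Delta_K+e)+\Lambda n^{-1/2}.
$$

*Proof.* Below, $\Lambda$ is a polynomial in $s$ and $\operatorname{tr}S^X$ that may change from line to line. For $m\ge320$, apply Proposition 1 with
$$
\eta=m(1+\sigma^4)\eta_K,\qquad\Sigma_*=S_K^X+\eta I. \tag{14}
$$
Since $\nu+K+1\le4K$, (4) gives $c_*^2\le32(1+\sigma^4)n\eta_K$. Also $(K+3)/N\le4/15$ by (A3). Therefore
$$
c_*^2/\eta\le64N/m,\qquad q\ge1-(K+3)/N-64/m\ge1/2. \tag{15}
$$
Put $z=m(1+\sigma^4)\tau_n$. By (4) and (5),
$$
\sqrt K\eta\le z/\sqrt n,\qquad K\delta\le z,\qquad\|L\|_F\le z\sqrt n,\qquad\delta^2\operatorname{tr}(L)/\eta\le nK\eta_K^2\le z^2. \tag{16}
$$
Let $\varrho_n=\max_K(|\nu_K-K-1|+2\sqrt{K+1})/\sqrt N$, which is bounded by (A3). Then (10) and (16) give
$$
\gamma_1\le N(e+\sqrt K|\delta-\delta_0|)+\sqrt N\{\varrho_nv(S_K^X)+Cz\},\qquad\gamma_2\le v(S_K^X)+Cz. \tag{17}
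$$
With $m=320$ we conclude that
$$
\big(\mathrm E_*\|\Sigma-S_K^X\|_F^2\big)^{1/2}\le2e+2\sqrt K|\delta-\delta_0|+Cn^{-1/2}(1+\sigma^4+\operatorname{tr}S^X). \tag{18}
$$

Now let $p$ be the posterior density of $\delta$ given $K$ and $\Sigma$. From (3),
$$
\delta^2\partial_\delta\log p=\frac N2\Big\{(T-K)(\hat\delta_K-\delta)+\langle\delta^2W^{-2},S_K-W\rangle\Big\}-(a_0+1)\delta+\frac{b_0}T .
$$
Since $0\preceq\delta^2W^{-2}\preceq I$, the expression in braces is at most $s-(T-K)\delta$. The ratio of $p$ to the inverse gamma density with parameters $a_0+N(T-K)/2$ and $b_0/T+Ns/2$ is therefore nonincreasing. So $\delta$ is stochastically smaller than a variable with that density, and $\mathrm E[\sigma^8\mid K,Y]\le C(1+s)^4$.

Put $w^2=\mathrm E[(\delta-\delta_0)^2\mid K,Y]$. We use $\int\partial_\delta\{\delta^2(\delta-\delta_0)p\}\,d\delta=0$, average over $\Sigma$, and apply the Cauchy–Schwarz inequality. This gives
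$$
(T-K)w^2\le(T-K)|\hat\delta_K-\delta_0|\,w+\sqrt K\,w\,\mathrm E[\|S_K-W\|_F^2\mid K,Y]^{1/2}+\frac{\Lambda^2}{nT^2}.
$$
By (10) and (18), the root mean square on the right is at most $3e+3\sqrt Kw+\Lambda n^{-1/2}$. Using (10) again,
$$
(T-4K)w^2\le\{4\sqrt T(\Delta_K+e)+\Lambda\sqrt{K/n}\}\,w+\Lambda^2/(nT^2).
$$
As $T-4K\ge3T/4$, we get $w\le C(\Delta_K+e)/\sqrt T+\Lambda\sqrt{K/n}/T$. The bound for $\delta$ follows from (5), and the bound for $\Sigma$ then follows from (18). □

It remains to control the truncation error of the selected model. The lower bound on the marginal likelihood in the next proof is a prior mass argument in the manner of Ghosal et al. (2000), with a neighborhood that depends on the data.

**Lemma 4.** *Under (A1)–(A4), for any nonrandom $k\in\{\underline K,\dots,\bar K\}$,*
$$
\mathrm E[\Delta_K^2\mid Y]=O_P(\Delta_k^2+e^2+r_{n,k}^2).
$$

*Proof.* Only the models $K<k$ need attention. In every model $K\le k$ we have $\Psi^{-1}\in\mathcal L_k$, so $S$ may be replaced in the likelihood by $[S]_k$, which is almost surely positive definite. Up to a factor common to these models, the likelihood is $\exp\{-N\mathcal D(\Psi)/2\}$, where
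$$
\mathcal D(\Psi)=\operatorname{tr}(\Psi^{-1}[S]_k)-\log\det(\Psi^{-1}[S]_k)-T .
$$
Let $\mathcal M_K$ be the prior mean of this likelihood in model $K$, and write $\psi(x)=x-1-\log x$.

*Upper bound on $\mathcal M_K$ for $K<k$.* Partition $[S]_k$ according to the range of $P_K$ and its complement, with blocks $S_K$, $F_{12}$ and $F_{22}$. Put $F=F_{12}'S_K^{-1}F_{12}$, and let $f_j$ be the eigenvalues of $F_{22}-F$. Over positive definite $\Psi\in\mathcal L_K$, the function $\mathcal D$ is smallest at $[S]_K$. By the Schur complement formula, its value there is
$$
\operatorname{tr}(F)/\hat\delta_K+\sum_j\psi(f_j/\hat\delta_K).
$$
Each of $\|S_K\|$, $\|F\|$, $f_j$ and $\hat\delta_K$ is at most $s$. Hence $s\operatorname{tr}F\ge\max(\|F_{12}\|_F^2,\|F\|_F^2)$. Since $\psi(x)\ge(x-1)^2/\{2\max(1,x)\}$,
$$
s\hat\delta_K\mathcal D(\Psi)\ge\tfrac12\big(\|F_{12}\|_F^2+\|F\|_F^2+\|F_{22}-F-\hat\delta_KI\|_F^2\big)\ge\tfrac14\|[S]_k-[S]_K\|_F^2 .
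$$

Next, $\operatorname{tr}\{(I-P_K)S^X\}\le\sqrt{k-K}\,\Delta_K+\sqrt{T-k}\,\Delta_k$. It follows that $\|S^X-[S^X]_K\|_F\ge\Delta_K/2-\Delta_k$. The map $[\cdot]_k-[\cdot]_K$ projects onto a subspace of $\mathcal L_{\bar K}$ orthogonal to $I$, and $\|S^X-[S^X]_k\|_F\le\Delta_k$. So
$$
\|[S]_k-[S]_K\|_F\ge\|[S^X]_k-[S^X]_K\|_F-e\ge\Delta_K/2-2\Delta_k-e .
$$
With $\hat\delta_K\le2s/T$, we obtain
$$
\mathcal M_K\le\exp\{-nT(\Delta_K/2-2\Delta_k-e)_+^2/(32s^2)\}. \tag{19}
$$

*Lower bound on $\mathcal M_k$.* Let $\vartheta=\min(1,T\eta_k)$. By (4) and (5),
$$
nTr_{n,k}^2\ge nTk^{-2\alpha}+nk\vartheta^2\log(nT),\qquad k\le n\vartheta^2,\qquad\ell_k^+/\eta_k\le n\vartheta^2. \tag{20}
$$
Also $\eta_k\le B$ and $\ell_k^-\ge1/(BnT^2)$.

Let $s_-$ be the smallest eigenvalue of $S_k$. Given the curves, $NS_k=(M+\sqrt{\delta_0}Z)'(M+\sqrt{\delta_0}Z)$, where $M$ is a fixed $N\times k$ matrix and $Z$ is standard Gaussian. Projecting orthogonally to the columns of $M$ gives $NS_k\succeq\delta_0Z_1'Z_1$, with $Z_1$ an $(N-k)\times k$ standard Gaussian matrix. The least singular value of $Z_1$ exceeds $\sqrt{N-k}-\sqrt k-t$ with probability at least $1-\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Since $k\le N/15$,
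$$
1/s_-=O_P(T),\qquad T(\delta_0-s_-)_+=O_P(\sqrt{k/n}).
$$
Lemma 2(iii) and (5) now give
$$
x:=\{(\hat\delta_k-s_-)_++\eta_k\}/s_-=O_P(k^{-\alpha}+T\eta_k).
$$

Put $u=(nT)^{-1/2}$ and $\Sigma_1=S_k-\min(\hat\delta_k,s_-)I+\eta_kI$, so that $\eta_kI\preceq\Sigma_1\preceq(s+B)I$. Consider the set
$$
\mathcal U=\{\Sigma_1\preceq\Sigma\preceq(1+u)\Sigma_1,\ \ \hat\delta_k\le\delta\le(1+u)\hat\delta_k\}.
$$
On $\mathcal U$ we have $S_k\preceq W\preceq(1+u)(1+x)S_k$. As $\psi(\exp(-t))\le\min(t,t^2)$ for $t\ge0$,
$$
\mathcal D(\Psi)\le k\min\{(u+x)^2,\ u+\log(1+x)\}+Tu^2 .
$$
Use the first entry of the minimum if $T\eta_k\le1$, and the second otherwise. By (20), in both cases $\sup_{\mathcal U}N\mathcal D=O_P(nTr_{n,k}^2)$.

Under the prior, $\Omega=\Sigma_1^{-1/2}\Sigma\Sigma_1^{-1/2}$ is inverse Wishart with scale $\tilde L=\Sigma_1^{-1/2}L_k\Sigma_1^{-1/2}$. Since $k\le\nu_k\le2k$, its log density on $\{I\preceq\Omega\preceq(1+u)I\}$ is at least
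$$
\frac{\nu_k}2\log\det\tilde L-\frac12\operatorname{tr}\tilde L-Ck^2\log(2k)\ \ge\ -Ck^2\log\{(1+s)nT\}-\frac{k\ell_k^+}{\eta_k}.
$$
This set contains the cube of side $u/k$ centered at $(1+u/2)I$, which has volume $(u/k)^{k(k+1)/2}$. By Lemma 2(iii), $T\hat\delta_k$ is bounded and bounded away from zero in probability. So the interval for $\delta$ has prior mass at least $u/O_P(1)$. Combining these bounds with (20) and (A3), there is a nonnegative $\Lambda=O_P(1)$ with
$$
\pi(k)\mathcal M_k\ge\exp(-\Lambda nTr_{n,k}^2). \tag{21}
$$

By (19) and (21), the models $K<k$ with
$$
\Delta_K/2>2\Delta_k+e+s\sqrt{32(\Lambda+1)}\,r_{n,k}
$$
have total posterior probability at most $\exp(-nTr_{n,k}^2)\le1/(nT)\le r_{n,k}^2$. Since $\Delta_K\le\operatorname{tr}S^X$ for all $K$, the lemma follows. □

*Proof of Theorem 1.* If $r_n=\underline K^{-\alpha}$, let $k=\underline K$, so that $\Delta_K\le\Delta_k$ in every model. Otherwise let $k$ minimize $r_{n,k}$ and apply Lemma 4. In both cases
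$$
\bar K^{-\alpha}\le k^{-\alpha}\le r_n,\qquad\mathrm E[\Delta_K^2\mid Y]=O_P(\Delta_k^2+e^2+r_n^2). \tag{22}
$$
The last expression is $O_P(\epsilon_n^2)$ by Lemma 2. Finally,
$$
\|\kappa-\kappa_0\|_2\le\tfrac32\big(\|\Sigma-S_K^X\|_F+\Delta_K+\|S^X-\Gamma_0\|_F\big)+\|\mathcal J\Gamma_0-\kappa_0\|_2 .
$$
By Lemmas 2 and 3, each term has posterior second moment $O_P(\epsilon_n^2)$. Markov's inequality gives the second assertion. □

*Proof of Corollary 1.* In (a), use $r_n\le\underline K^{-\alpha}$ and $n^{-\alpha}\le n^{-1/2}$.

In (b), $r_{n,k}\le k^{-\alpha}+3k\sqrt{\log(nT)/(nT)}$. Take $k$ to be the smaller of $\bar K$ and $\lceil\{nT/\log(nT)\}^{1/(2\alpha+2)}\rceil$.

In (c), $K\lesssim\sqrt n$ and $T\ge n$ give
$$
\sqrt{nK}\eta_K\lesssim\sqrt{K/n}+K^{9/2}T^{-2}n^{-1/2}+n^{1/6}K^{1/2}T^{-2/3}\lesssim n^{-1/4},
$$
so (A4) holds for large $n$. Take $k\asymp n^{1/(2\alpha)}$ with $k\le\bar K$. □

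*Proof of Theorem 2.* Let $Z\sim N(0,1)$. Fix a nonzero smooth function $g_0$ supported in $(0,1)$ with $0\le g_0\le1$. For $x\in[-1,1]^{2k}$ and a small constant $c_0>0$, put
$$
g_x(t)=c_0k^{-\alpha}\sum_{j=1}^{2k}x_jg_0(2kt-j+1).
$$
Then $\|g_x\|_{C^\alpha}\le Cc_0$. If at least $k$ coordinates of $x$ equal $\pm1$, then $\|g_x\|_2\ge cc_0k^{-\alpha}$.

(i) Take $\sigma_0=1$. The processes $X\equiv Z$ and $X\equiv(1+n^{-1/2})Z$ give samples with bounded Kullback–Leibler divergence, and their covariances are at least $n^{-1/2}$ apart. Next take $k=T$, and let $x_j=1$ if the $j$th bump misses the grid and $x_j=0$ otherwise. Then $X\equiv Z$ and $X=Z(1+g_x)$ give identically distributed data, and their covariances are at least $\|g_x\|_2\gtrsim T^{-\alpha}$ apart. Le Cam's two-point argument, applied to a draw from $\Pi(\cdot\mid Y)$, proves (i).

(ii) Let $k=\lceil(nT)^{1/(2\alpha+2)}\rceil$ and
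$$
\Theta=\{K=1,\ 1\le\Sigma\le2,\ 1\le\sigma^2\le1+1/n\}.
$$
By (6) and (A3), $\Pi(\Theta)\ge c(nT)^{-2}$. For $k\le j\le\bar K$, put $u=\sqrt{j/n}/32$ and
$$
U_j=\frac{T\operatorname{tr}\{(P_j-P_1)S\}}{j-1},\qquad E_j=\{U_j>1+u\}\cup\{T\hat\delta_j<1-u\}.
$$
Under any parameter in $\Theta$, each of $U_j$ and $T\hat\delta_j$ is distributed as $\sigma^2\chi_d^2/d$ for some $d\ge N(j-1)$. Chernoff's bound gives $P(E_j)\le C\exp(-cj^2)$ for large $n$.

Under the prior in model $j$, $\ell_j^+\operatorname{tr}\Sigma^{-1}$ is chi-square with $j\nu_j\le2j^2$ degrees of freedom. It is thus at most $4j^2$, outside a set of prior probability $\exp(-cj^2)$. Suppose this bound holds, and let $\tilde\Sigma$ be $\Sigma$ without its first row and column. The inequality between geometric and harmonic means and eigenvalue interlacing give
$$
(\det\tilde\Sigma)^{1/(j-1)}\ge(j-1)/\operatorname{tr}\Sigma^{-1}\ge4u/T .
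$$
If $\sigma^2\le1-2u$, then $P(T\hat\delta_j\ge1-u)\le\exp(-cj^2)$. If $\sigma^2>1-2u$, Minkowski's determinant inequality gives
$$
\det\{I+2tT(\tilde\Sigma+\delta I)\}\ge\{1+2t(1+2u)\}^{j-1},\qquad t\ge0 .
$$
The Laplace transform of $U_j$ is then at most that of $(1+2u)\chi_d^2/d$ with $d=N(j-1)$. So $P(U_j\le1+u)\le\exp(-cj^2)$. In all, $E_j^c$ has probability at most $C\exp(-cj^2)$ under the prior predictive law of model $j$.

Let $\bar P$ be the law of the contrasts when the parameter is drawn from the prior conditioned on $\Theta$. It is at most $1/\Pi(\Theta)$ times the full prior predictive law. By Bayes' formula,
$$
\mathrm E_{\bar P}\,\Pi(K=j\mid Y)\le\bar P(E_j)+C\exp(-cj^2)/\Pi(\Theta).
$$
Sum over $j\ge k$ and use $k^2\gg\log(nT)$. For large $n$ there is then a point $(\Sigma,\sigma^2)=(\lambda,\sigma_0^2)$ of $\Theta$, with data law $P^{(1)}$, such that
$$
\mathrm E_{P^{(1)}}\Pi(K\ge k\mid Y)\le\exp(-c_1k^2),
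$$
where $c_1>0$ does not depend on $c_0$.

Let $x$ be an extreme point of $\{x\in[-1,1]^{2k}:g_x\perp V_{\min(k,\bar K)}\text{ in }L_2\}$. There are at most $k$ linear constraints, so at least $k$ coordinates of $x$ equal $\pm1$. Let $P^{(0)}$ be the data law for $X=\sqrt\lambda Z(1+g_x)$ with error variance $\sigma_0^2$. Conditioning on the scores $Z_i$ shows that
$$
\mathrm{KL}(P^{(0)},P^{(1)})\le nT\|g_x\|_\infty^2\le c_0^2k^2 .
$$
For any statistic $0\le\varphi\le1$, the data processing inequality gives
$$
\mathrm{KL}(P^{(0)},P^{(1)})\ge\mathrm E_{P^{(0)}}\varphi\cdot\log(1/\mathrm E_{P^{(1)}}\varphi)-\log2 .
$$
Hence $\mathrm E_{P^{(0)}}\Pi(K\ge k\mid Y)\le c_0^2/c_1+o(1)$, which is below $1/2$ for small $c_0$. When $K<k$, we have $\langle\kappa_0-\kappa,1\otimes g_x\rangle=\lambda\|g_x\|_2^2$. So $\|\kappa-\kappa_0\|_2\ge\|g_x\|_2\gtrsim k^{-\alpha}$, which proves (ii). □

*Proof of Theorem 3.* It suffices to treat $\xi=\sqrt N(\kappa-\hat\kappa)$. We bound its second moment with the sharp constant, and then identify its finite-dimensional limits.

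*Second moment.* By (5) and Lemma 2(i), $e=o_P(n^{-1/2})$. Then (22), Lemma 2(iv) and Lemma 3 give
$$
\mathrm E[\Delta_K^2+K(\delta-\delta_0)^2\mid Y]=o_P(1/n).
$$
Use (14) with $m=320+\tau_n^{-1/2}$. By (15), $q\to1$ uniformly in $K$ and $\delta$. Also $\varrho_n\to0$ and $\mathrm E[z^2\mid Y]=o_P(1)$. By (A1), Lemma 2(iv) and the law of large numbers,
$$
\max_Kv(S_K^X)\le v(\mathcal JS^X)/(1-\omega_n)=v(\kappa_0)+o_P(1).
$$
Thus (17) gives $\mathrm E[\gamma_1^2\mid Y]=o_P(N)$. With $D=\Sigma_*-\Sigma$, Proposition 1 then gives $N\,\mathrm E[\|D\|_F^2\mid Y]\le v(\kappa_0)^2+o_P(1)$.

Let $\mathcal H:\mathbb R^K\to L_2$ send $a$ to $\boldsymbol h_K'a$. By (A1), $\|\mathcal H^*\mathcal H-I\|\le\omega_n$. By (16), Lemma 2(iv) and the bound on $\Delta_K$,
$$
\mathrm E\big[\|\xi+\sqrt N\,\mathcal HD\mathcal H^*\|_2^2\mid Y\big]=o_P(1). \tag{23}
$$
Since $\mathrm E\|\mathbb G\|_2^2=v(\kappa_0)^2$, we conclude that
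$$
\mathrm E[\|\xi\|_2^2\mid Y]\le\mathrm E\|\mathbb G\|_2^2+o_P(1). \tag{24}
$$

*Linear functionals.* We use the characteristic function form of Stein's method (Tikhomirov, 1980). In this step, $o_P$ and $O_P$ refer to the joint law of the curves, the data and a posterior draw of $(K,\delta)$.

Let $\mathcal F_J$ be the space of symmetric kernels in the span of $\{\phi_i\otimes\phi_j:i,j\le J,\ \lambda_i\lambda_j>0\}$. Fix $f\in\mathcal F_J$, and write it as an operator product $f=\kappa_0g\kappa_0$ with $g\in\mathcal F_J$. The variance of $\langle\mathbb G,f\rangle$ is $V=2\operatorname{tr}(\kappa_0f\kappa_0f)$. Put
$$
A=S_K^X\mathcal H^*g\,\mathcal HS_K^X,\qquad\zeta=-\sqrt N\langle D,A\rangle .
$$
Since $\mathcal HS_K^X\mathcal H^*\to\kappa_0$ in $L_2$ in probability, $\mathcal HA\mathcal H^*\to f$ and $\|A\|_F=O_P(1)$. Using (23), $\omega_n\to0$ and $\mathrm E_*\|W-S_K^X\|^2=o_P(1)$, we get
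$$
\mathrm E_*|\zeta-\langle\xi,f\rangle|=o_P(1),\qquad\mathrm E_*|2\operatorname{tr}(WAWA)-V|=o_P(1). \tag{25}
$$

We claim that $\mathrm E_*|\langle\mathcal R,A\rangle|=o_P(\sqrt N)$. By (9), $\mathrm E_*y^2=O_P(1)$. The terms of $\mathcal R$ are handled as follows.

- The matrix $L-\rho\Sigma-2\nu\delta I$ has $\mathrm E_*$-expected Frobenius norm $o_P(\sqrt N)$, by (16) and $\varrho_n\to0$.
- By (8) and (15), the terms linear in $G$ contribute at most $8\sqrt{N/m}\,y\|A\|_F$, and $m\to\infty$.
- We have $\pm A\preceq2\|g\|_2\|S_K^X\|\,\Sigma_*$, so $|\langle GLG,A\rangle|\le2\|g\|_2\|S_K^X\|\,y^2$.

This proves the claim. Also $\sqrt N\|S_K-\delta I-\Sigma_*\|_F\le\gamma_1/\sqrt N=o_P(1)$.

Apply (7) to the real and imaginary parts of $\Phi=A\exp(it\zeta)$ and divide by $\sqrt N$. The right side becomes $-2it\,\mathrm E_*\{\operatorname{tr}(WAWA)\exp(it\zeta)\}$. The left side becomes $-\mathrm E_*\{\zeta\exp(it\zeta)\}+o_P(1)$, uniformly in $t$. So $\varphi(t)=\mathrm E_*\exp(it\zeta)$ satisfies
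$$
\sup_{|t|\le1}|\varphi'(t)+tV\varphi(t)|=o_P(1).
$$
As $\varphi(0)=1$, it follows that $\varphi(1)=\exp(-V/2)+o_P(1)$. By (25) and bounded convergence,
$$
\mathrm E[\exp(i\langle\xi,f\rangle)\mid Y]\to\exp(-V/2)\quad\text{in probability}. \tag{26}
$$

*Conclusion.* Every subsequence has a further subsequence along which (24) and (26) hold almost surely, for all $f$ in a countable dense subset of each $\mathcal F_J$. Let $\xi_J$ and $\mathbb G_J$ be the projections on $\mathcal F_J$. Along this subsequence, the posterior law of $\xi_J$ converges weakly to that of $\mathbb G_J$. Fatou's lemma and (24) then give
$$
\limsup_n\mathrm E[\|\xi-\xi_J\|_2^2\mid Y]\le\mathrm E\|\mathbb G-\mathbb G_J\|_2^2,
$$
and the right side tends to zero as $J\to\infty$. Hence $\xi$ converges weakly to $\mathbb G$ in $L_2$. By (24) the second moments converge too, and these two facts give convergence in the Wasserstein distance.

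In particular, the posterior mean is $\hat\kappa+o_P(n^{-1/2})$. The distribution function of $\|\mathbb G\|_2$ is continuous and strictly increasing on $[0,\infty)$. So $\sqrt n$ times the credible radius converges in probability to the $u$-quantile of $\|\mathbb G\|_2$. For Gaussian $X$, the central limit theorem in Hilbert space shows that $\sqrt n(\hat\kappa-\kappa_0)$ converges in law to $\mathbb G$ (Dauxois et al., 1982). The coverage statement follows. □

## 5 Discussion

The results bear on two choices made in fitting the model. The first is the Wishart scale. A fixed scale pushes small eigenvalues away from zero, and the calibration (6) keeps this effect within the sampling error. The second is the smallest model allowed. The posterior can discard basis functions that matter for the leading principal component, as the rank one example in Theorem 2 shows. Excluding small models repairs this, at the price of working with larger matrices.

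Some cases remain open. The bound $\bar K\le n/16$ restricts the minimax statement to $\alpha\ge1/2$, and a logarithmic factor separates Corollary 1(b) from Theorem 2(ii). Proposition 1 applies to each low-rank submodel of Suarez and Ghosal, but Lemma 4 uses nested spaces, so we have not treated averaging over nonnested submodels. Finally, the coverage result needs Gaussian curves. For other curves, the sampling variance of $\hat\kappa$ involves fourth cumulants that the working model ignores.
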